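# NONDIFFERENTIABILITY SETS OF MARGINAL FUNCTIONS IN PARAMETRIC LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We prove that a subset of $R^r$ is the nondifferentiability set of the marginal function of an everywhere solvable linear program with differentiable data if and only if it is a nowhere dense conical limit set. We also show that, for programs with continuous data, $p$ inequalities, $s$ variables and nonempty compact feasible sets, the parameter space splits into $s(p-s)+1$ parts on each of which an optimal solution can be selected continuously. This number is best possible.

## 1. INTRODUCTION

When all the coefficients of a linear program depend on a parameter and no constraint qualification is imposed, the optimal value can be much less regular than the data. Luc and Dien [10] proved that, for differentiable data and compact feasible sets, optimal solutions can nevertheless be selected differentiably near each point of an open dense set. The marginal function is therefore differentiable outside a nowhere dense set. This theorem has been extended to general polyhedra [9], to multiobjective problems [14] and to piecewise linear problems [5]. For affine or semialgebraic data the exceptional set has lower dimension (see [3], [7]). For general smooth data we know of no description of it.

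We ask which nowhere dense sets actually occur. Say that open balls $B(y_n,\rho_n)$ *converge conically* to $\omega$ if $\rho_n\to0$ and $|y_n-\omega|=O(\rho_n)$. The *conical limit set* $\Lambda(\mathcal B)$ of a family $\mathcal B$ of balls consists of the points to which some sequence from $\mathcal B$ converges conically. Our main result (Section 3) is that, for everywhere solvable programs with differentiable data and any number of parameters, the sets that occur are exactly the nowhere dense conical limit sets. All of them occur already with one variable, three inequalities and $C^\infty$ data. If the data are $C^1$ and the marginal function is locally Lipschitz, one obtains exactly the finite unions of conical limit sets of families of disjoint balls.

The model for such a statement is Zahorski's theorem [15]: the nondifferentiability sets of continuous functions on the line are the unions of a $G_\delta$ set and a null $G_{\delta\sigma}$ set. One might expect to answer our question for one parameter by adding "nowhere dense" to his condition. This is not so. Every nowhere dense $G_\delta$ set occurs, whatever its measure, but some countable nowhere dense sets do not. The right class comes instead from hyperbolic geometry, where balls are regarded as points of the upper half-space. Crane and Short [2] identified it with the divergence sets of sequences of Möbius transformations studied in [4] and [11].

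The proof requires selections on the exceptional set itself. In Section 2 we show that finitely many successive removals of a relatively open set exhaust the parameter space. For $p$ inequalities in $s$ variables with nonempty compact feasible sets, the worst-case number of steps is exactly $s(p-s)+1$ for continuous selections. For smooth selections we place it between $s(p-s)+1$ and $(s+1)(p-s)+1$, but we do not determine it.

## 2. DECOMPOSITION OF THE PARAMETER SPACE

Let $c,a_1,\dots,a_{p+q}:R^r\to R^s$ and $\alpha_1,\dots,\alpha_{p+q}:R^r\to R$ be continuous. We call these functions the *data*. As in [10], $M(\omega)$ is the set of $x\in R^s$ satisfying
$$\langle a_i(\omega),x\rangle+\alpha_i(\omega)\le0\quad(i\le p),\qquad \langle a_j(\omega),x\rangle+\alpha_j(\omega)=0\quad(j>p).$$
The marginal function $m(\omega)$ is the minimum of $\langle c(\omega),x\rangle$ over $M(\omega)$, and $S(\omega)$ is the set of minimizers. **We assume throughout that $S(\omega)\ne\emptyset$ for every $\omega$.** The problem is called *compact* if $q=0$ and every $M(\omega)$ is compact, which forces $p>s$.

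The word *smooth* refers to one fixed class: Fréchet differentiable, or $C^k$ with $1\le k\le\infty$. A *smooth selection on* $Z\subseteq R^r$ is a smooth map $g$, defined on an open set containing $Z$, such that $g(\omega)\in S(\omega)$ for $\omega\in Z$. A *decomposition into $n$ layers* is a chain of closed sets
$$R^r=F_0\supseteq F_1\supseteq\dots\supseteq F_n=\emptyset,$$
and its layers are the sets $Z_i=F_i\setminus F_{i+1}$. We write $d(y,E)$ for the distance from $y$ to $E$, with $d(y,\emptyset)=\infty$.

Ziegler [17] counted the pieces needed to solve several problems of linear algebra continuously, and our lower bound uses nested perturbations in the same spirit. We have not found the following count for linear programs in the literature.

**Proposition 2.1.**

(i) *If the data are smooth, there is a decomposition into finitely many layers with a smooth selection on each. For a compact problem, $(s+1)(p-s)+1$ layers suffice.*

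(ii) *A compact problem has a decomposition into $s(p-s)+1$ layers such that the restriction of $S$ to each is continuous in the Hausdorff distance and has a continuous selection. If the data are locally Lipschitz, so are these restrictions and selections.*

(iii) *For all $r\ge1$ and $p>s\ge1$ there is a compact problem with $C^\infty$ data such that $R^r$ cannot be covered by $s(p-s)$ sets, of any kind, on each of which $S$ has a continuous selection.*

The proof rests on three lemmas.

**Lemma 2.1.** *Let $X\subseteq R^n$ be the union of finitely many semialgebraic sets $Y_j$. Put $X_0=X$. Obtain $X_{i+1}$ from $X_i$ by deleting every point that has a neighborhood in $X_i$ contained in a single $Y_j$. Then $X_i$ is semialgebraic and closed in $X$, and $\dim X_i\le n-i$ if $X_i\neq\emptyset$. A homeomorphism of $R^n$ that preserves every $Y_j$ preserves every $X_i$.*

*Proof.* Only the dimension bound needs an argument. A point of $X_{i+1}\cap Y_j$ lies in $\overline E\setminus E$, where $E=X_i\setminus Y_j$. For a nonempty semialgebraic set $E$ one has $\dim(\overline E\setminus E)<\dim E$ [1, Proposition 2.8.13]. Hence $\dim X_{i+1}<\dim X_i$. $\square$

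When $q=0$, write a value of the data as $(A,\alpha,c)$, where $A$ has rows $a_i$. Rescaling the inequalities and changing the variable affinely gives the transformations

$$(A,\alpha,c)\mapsto(DAP,\ D(\alpha+A\xi),\ P^Tc).\tag{1}$$

Here $D$ is diagonal with positive diagonal entries, $P$ is invertible and $\xi\in R^s$. These transformations also act on the pairs $(A,c)$. Call $A$ *bounding* if $Ax\le0$ implies $x=0$. The matrices of a compact problem are bounding.

**Lemma 2.2.** *A semialgebraic set of triples $(A,\alpha,c)$ that is invariant under (1) and contains a triple with bounding $A$ has dimension at least $s^2+2s$. For pairs $(A,c)$ the corresponding bound is $s^2+s$.*

*Proof.* It suffices to bound from below the rank of the derivative of (1) with respect to $(D,P,\xi)$ at the identity. The rows of $A$ positively span $R^s$. Thus $A$ has rank $s$, and $y^TA=0$ for some $y$ with positive entries.

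The first component of the derivative is $\dot DA+A\dot P$. The matrices $A\dot P$ form a space of dimension $s^2$ that is annihilated by $y^T$, whereas $y^T\dot DA$ runs through all of $R^s$. So the first component has rank at least $s^2+s$. Variations of $\xi$ leave $A$ unchanged and supply $s$ more dimensions. $\square$

For the lower bound, fix a simplex $\Delta\subseteq R^s$ with $0$ in its interior, and put $l=p-s-1$. For $\theta=(c,u_1,\beta_1,\dots,u_l,\beta_l)$ let
$$M_\theta=\{x\in\Delta\mid\langle u_i,x\rangle\le\beta_i^2,\ i=1,\dots,l\}.$$
This set is compact, contains $0$ and is given by $p$ inequalities. Let $S_\theta$ be the set of minimizers of $\langle c,x\rangle$ on it. If $0$ is interior to $M_\theta$, define the *weight* of $\theta$ as
$$\dim S_\theta+s\cdot\#\{i\mid(u_i,\beta_i)=0\}.$$

**Lemma 2.3.** *If $\theta$ has weight $n$, there is a $C^\infty$ curve $\gamma$, with $\gamma-\theta$ vanishing to infinite order at $0$, that has the following property. For every neighborhood $W$ of $0$ in $R$ and every open $V\supseteq S_\theta$, the set*
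$$T(W,V)=\{t\in W\mid S_{\gamma(t)}\subseteq V\}$$
*cannot be covered by $n$ sets on each of which $t\mapsto S_{\gamma(t)}$ has a continuous selection.*

*Proof.* We use induction on $n$. For $n=0$ the constant curve will do. For $n>0$ we first find a countable family $\mathcal S$ of compact sets such that:

(a) for every $x\in S_\theta$ and every open $V\supseteq S_\theta$, some member of $\mathcal S$ lies in $V\setminus\{x\}$;

(b) each member of $\mathcal S$ equals $S_{\theta'}$ for points $\theta'$ of weight $n-1$ arbitrarily close to $\theta$.

If $\dim S_\theta\ge1$, take the facets of $S_\theta$. They have no common point, which gives (a). A facet is the set of minimizers on $S_\theta$ of some $\langle c',\cdot\rangle$. Replacing $c$ by $c+\varepsilon c'$ with small $\varepsilon>0$ gives (b).

If $S_\theta$ is a point, then $c\ne0$, the optimal value is negative, and some pair $(u_i,\beta_i)$ vanishes. Take the slices $\{x\in M_\theta\mid\langle c,x\rangle=\mu\}$ for a sequence of negative $\mu$ decreasing strictly to the optimal value. They have dimension $s-1$ and satisfy (a). Replacing the vanishing pair by $(-\varepsilon^2c,\varepsilon\sqrt{-\mu})$ adds the constraint $\langle c,x\rangle\ge\mu$, which gives (b).

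List the members of $\mathcal S$ as $S_1,S_2,\dots$, each appearing infinitely often. Choose disjoint open intervals $I_\nu$ centered at $2^{-\nu}$, and $C^\infty$ functions $\chi_\nu$ with compact support in $I_\nu$ that equal $1$ near $2^{-\nu}$. By (b), choose $\theta_\nu$ of weight $n-1$ such that $S_{\theta_\nu}=S_\nu$ and $(\theta_\nu-\theta)\chi_\nu$ has $C^\nu$ norm below $2^{-\nu}$.

Let $\gamma_\nu$ be the curve given by the induction hypothesis for $\theta_\nu$. The function $\gamma_\nu(t-2^{-\nu})-\theta_\nu$ vanishes to infinite order at $2^{-\nu}$. Near that point it therefore agrees with a $C^\infty$ function $\eta_\nu$ that has compact support in $I_\nu$ and $C^\nu$ norm below $2^{-\nu}$. Put
$$\gamma=\theta+\sum_\nu\big((\theta_\nu-\theta)\chi_\nu+\eta_\nu\big).$$
This curve is $C^\infty$, and $\gamma-\theta$ vanishes to infinite order at $0$. Near $2^{-\nu}$ it equals $\gamma_\nu(t-2^{-\nu})$.

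Suppose that sets $E_1,\dots,E_n$ with continuous selections cover $T(W,V)$. We may assume $0\in E_1$. Let $g$ be the selection on $E_1$. By (a) there are $S'\in\mathcal S$ and an open $V'$ with $S'\subseteq V'\subseteq V$ and $g(0)\notin\overline{V'}$. Choose an open neighborhood $W'\subseteq W$ of $0$ such that $g(t)\notin V'$ for $t\in E_1\cap W'$. Then $T(W',V')$ misses $E_1$, so it is covered by the other $n-1$ sets. Taking $\nu$ with $S_\nu=S'$ and $2^{-\nu}\in W'$, we contradict the property of $\gamma_\nu$. $\square$

*Proof of Proposition 2.1.* (i) Let $X$ be the set of values of the data for which an optimal solution exists. Take a set $J$ of constraints and a set $K$ of variables with $|J|=|K|$, possibly empty. When the corresponding minor is nonzero, let $x_{JK}$ be the point at which the constraints in $J$ hold with equality and the variables outside $K$ vanish. It is a rational function of the data.

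Let $Y_{JK}$ be the semialgebraic set where $x_{JK}$ is defined and optimal. These sets cover $X$. Indeed, the optimal face contains a minimal face of the feasible set, and a minimal face is the solution set of linearly independent constraints taken as equations.

Apply Lemma 2.1, and let $F_i$ be the preimage of $X_i$ under the data. Each point of $Z_i$ has an open neighborhood $W$ on which some $x_{JK}$ is a smooth function of $\omega$ that is optimal on $W\cap Z_i$. Since $S(\omega)$ is convex, a $C^\infty$ partition of unity on the union of these neighborhoods gives a smooth selection on $Z_i$.

For a compact problem, restrict $X$ to bounding matrices and use only the sets with $|J|=s$. These are invariant under (1). If $X_i\ne\emptyset$, Lemmas 2.1 and 2.2 give $p(s+1)+s-i\ge s^2+2s$, that is, $i\le(s+1)(p-s)$.

(ii) Now let $X$ be the set of pairs $(A,c)$ with $A$ bounding. Partition it into sets $Y_j$ according to which subfamilies of $a_1,\dots,a_p,c$ are linearly independent. These sets are semialgebraic and invariant. If $X_i\neq\emptyset$, then $ps+s-i\ge s^2+s$, that is, $i\le s(p-s)$. Define $F_i$ as the preimage of $X_i$.

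We use Hoffman's bound [6]: if $Q=\{x\mid Bx\le b\}$ is nonempty, then
$$d(x,Q)\le H\,|(Bx-b)^+|.$$
Here $H$ can be taken as the largest of the numbers $1/\sigma_{\min}(B_J)$ over the linearly independent sets $J$ of rows.

Near a point of $Z_i$ and within $Z_i$, the independent subfamilies do not change; this is a constant rank condition as in [8]. So $H$ stays bounded for every system with rows among $a_1,\dots,a_p,c$. The sets $M(\omega)$ also stay in a fixed ball, because $A$ is bounding.

Let $e$ be the distance between the data at two such points $\omega,\omega'$. A point of $M(\omega)$ violates the constraints at $\omega'$ by $O(e)$, and conversely. Hence the Hausdorff distance between the feasible sets is $O(e)$, and so is $|m(\omega)-m(\omega')|$. The same argument with the additional inequality $\langle c,x\rangle\le m$ shows that the Hausdorff distance between $S(\omega)$ and $S(\omega')$ is $O(e)$. For the selection take the Steiner point, which belongs to a compact convex set and is a Lipschitz function of it [12].

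(iii) The point $\theta=0$ has weight $s+sl=s(p-s)$. Take the curve of Lemma 2.3 and use $\theta=\gamma(\omega_1)$. $\square$

## 3. CHARACTERIZATION OF THE NONDIFFERENTIABILITY SETS

Let $N(f)$ denote the set of points where $f$ is not Fréchet differentiable. We now state the main result.

**Proposition 3.1.** *For $N\subseteq R^r$ the following are equivalent.*

(a) *$N=N(m)$ for an everywhere solvable problem with differentiable data.*

(b) *$N=N(m)$ for a compact problem with $C^\infty$ data, one variable and three inequalities, in which $M$ is continuous and $S(\omega)=\{m(\omega)\}$.*

(c) *$N$ is nowhere dense, and $N=\Lambda(\mathcal B)$ for some family $\mathcal B$ of balls.*

Nowhere density is the conclusion obtained in [10] for compact feasible sets. Of the three lemmas that follow, the second is the main step.

**Lemma 3.1.** *A finite union of conical limit sets is a conical limit set. If $C$ is closed and $U$ is open, then $\Lambda(\mathcal B)\cap C\cap U$ is the conical limit set of the balls $B(y,\rho)\in\mathcal B$ with*
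$$d(y,C)\le\sqrt\rho\le d(y,R^r\setminus U).$$

*Proof.* For the first assertion, take the union of the families. For the second, let a sequence of balls converge conically to $\omega$. The left inequality eventually holds if $\omega\in C$ and eventually fails otherwise. The right inequality eventually holds if $\omega\in U$ and eventually fails otherwise. $\square$

At a zero $\omega$ of a function $h$, balls easily detect whether $h(y)=o(|y-\omega|)$. The difficulty is to distinguish a nonzero derivative from a slope that drifts slowly without converging. We do this by assigning an integer label to each position and scale, and recording where the label changes.

**Lemma 3.2.** *For every function $h:R^r\to R$ there is a family $\mathcal B$ of balls such that*
$$N(h)\cap h^{-1}(0)=\Lambda(\mathcal B)\cap h^{-1}(0),$$
*and $\rho\le|h(y)|$ for every $B(y,\rho)\in\mathcal B$.*

*Proof.* We begin with sets familiar from the proof that differentiability points form an $F_{\sigma\delta}$ set (cf. [16]). Enumerate the pairs $(L_j,\delta_j)$ consisting of a linear form with rational coefficients and a positive rational number. For an integer $k\ge1$, let $A_{kj}$ be the set of $\omega$ such that
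$$|h(y)-h(\omega)-L_j(y-\omega)|\le|y-\omega|/k\quad\text{whenever }|y-\omega|<\delta_j.$$

This set is closed. Indeed, if $\omega_n\in A_{kj}$ and $\omega_n\to\omega$, the choice $y=\omega$ shows that $h(\omega_n)\to h(\omega)$, and we can pass to the limit.

A point of differentiability belongs to $\bigcup_jA_{kj}$ for every $k$. Conversely, suppose that $\omega$ belongs to this union for all large $k$. The forms obtained for $k$ and $k'$ differ in norm by at most $1/k+1/k'$. They therefore converge, and their limit is the derivative of $h$ at $\omega$.

For $z\in R^r$ and $t>0$, let $j_k(z,t)$ be the least $j$ that satisfies both

$$d(z,A_{kj})\le\sqrt t\tag{2}$$

and

$$|h(y)-h(z)-L_j(y-z)|\le2t/k\quad\text{for all }y\in B(z,t).\tag{3}$$

Put $j_k(z,t)=\infty$ if there is no such $j$. Call $(z,t)$ *$k$-critical* if $j_k(z,t)=\infty$ or $j_k(z,t)\ne j_k(z,t/2)$. Let $\mathcal B$ consist of all the balls
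$$B(y,t/k^2),\quad\text{where }k\ge1,\ (z,t)\text{ is }k\text{-critical},\ y\in B(z,t),\ |h(y)|\ge t/k.$$
The radius $\rho$ of such a ball satisfies $k\rho\le|h(y)|$. Now fix $\omega$ with $h(\omega)=0$.

*If $h$ is differentiable at $\omega$, then $\omega\notin\Lambda(\mathcal B)$.* Suppose that balls $B(y_n,\rho_n)$, arising from $k_n,z_n,t_n$, converge conically to $\omega$. Then
$$k_n\rho_n\le|h(y_n)|=O(|y_n-\omega|)=O(\rho_n).$$
So $k_n$ is bounded, and we may assume that $k_n=k$ is constant. It follows that $t_n\to0$ and $|z_n-\omega|=O(t_n)$.

Let $j$ be the least index with $\omega\in A_{kj}$. Consider the pairs $(z_n,t_n)$ and $(z_n,t_n/2)$ for large $n$. At both, (2) holds for $j$. It fails for every $i<j$, because the closed set $A_{ki}$ misses $\omega$. Moreover $\|h'(\omega)-L_j\|\le1/k$, and
$$h(y)-h(z_n)=h'(\omega)(y-z_n)+o(t_n)$$
uniformly for $y\in B(z_n,t_n)$. Hence (3) also holds for $j$ at both pairs. Thus $j_k(z_n,t_n)=j_k(z_n,t_n/2)=j$, although $(z_n,t_n)$ is $k$-critical. This is a contradiction.

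*If $\omega\notin\Lambda(\mathcal B)$, then $h$ is differentiable at $\omega$.* Put
$$\mu(t)=t^{-1}\sup_{B(\omega,t)}|h|.$$
If $\mu(t)\to0$ as $t\to0$, then $h'(\omega)=0$. Otherwise, fix any $k$ so large that $\limsup_{t\to0}\mu(t)>5/k$.

A $k$-critical pair $(\omega,\tau)$ with $\mu(\tau)>1/k$ yields a ball $B(y,\tau/k^2)\in\mathcal B$ with $|y-\omega|<\tau$. Since $\omega\notin\Lambda(\mathcal B)$, there is $t_0>0$ such that

$$\tau\le t_0,\ \ \mu(\tau)>1/k\quad\Longrightarrow\quad j_k(\omega,\tau/2)=j_k(\omega,\tau)<\infty.\tag{4}$$

Choose $t\le t_0$ with $\mu(t)>5/k$, and put $j=j_k(\omega,t)$, which is finite by (4). By (3) and $h(\omega)=0$,
$$\big|\mu(\tau)-\|L_j\|\big|\le2/k\quad\text{whenever }j_k(\omega,\tau)=j.$$
Taking $\tau=t$ gives $\|L_j\|>3/k$. Consequently $j_k(\omega,\tau)=j$ always implies $\mu(\tau)>1/k$. By (4) and induction, $j_k(\omega,2^{-n}t)=j$ for all $n$. Condition (2) now gives $\omega\in A_{kj}$. Since $k$ was any large integer, $h$ is differentiable at $\omega$. $\square$

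The next lemma is a form of the standard device of multiplying by a flat function.

**Lemma 3.3.** *Let $F\subseteq R^r$ be closed. Let $h:R^r\to[0,1]$ vanish on $F$ and be $C^\infty$ outside $F$. Then $[h(\omega),2]$ is the solution set of three linear inequalities with $C^\infty$ coefficients.*

*Proof.* Take nonnegative $C^\infty$ functions $\psi_j$, with compact supports disjoint from $F$, such that the sets $\{\psi_j>0\}$ cover $R^r\setminus F$. Scale them so that $\psi_j$ and $\psi_jh$ have $C^j$ norm at most $2^{-j}$. Then $\psi=\sum\psi_j$ and $\psi h$ are $C^\infty$, and $\psi$ vanishes exactly on $F$. The required inequalities are $x\ge0$, $x\le2$ and $\psi(\omega)x\ge\psi(\omega)h(\omega)$. $\square$

*Proof of Proposition 3.1.* Clearly (b) implies (a).

Assume (a). Take the layers $Z_i$ and the selections $g_i$ of Proposition 2.1(i), with $g_i$ defined on an open set $U_i\supseteq Z_i$. Let $h_i=m-\langle c,g_i\rangle$ on $U_i$, and $h_i=0$ elsewhere. Then $h_i$ vanishes on $Z_i$, and
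$$N\cap Z_i=N(h_i)\cap Z_i.$$
By Lemmas 3.2 and 3.1 this is a conical limit set, and hence so is $N$. Also, $m$ is differentiable in the interior of each layer. Thus $N$ lies in the union of the boundaries of the layers, which is nowhere dense. This proves (c).

Assume (c), and put $F=\overline N$. We may discard the balls of radius above $1/2$. By Lemma 3.1 we may also suppose that $d(y,F)\le\sqrt\rho$ for all $B(y,\rho)\in\mathcal B$.

Call a closed dyadic cube $Q$ of side $\ell_Q=2^{-n}$, $n\ge1$, *occupied* if it contains the center of a ball of $\mathcal B$ with radius in $(\ell_Q/2,\ell_Q]$. Then $\omega\in N$ if and only if, for some $K>0$, infinitely many occupied cubes satisfy

$$d(\omega,Q)\le K\ell_Q.\tag{5}$$

Since $F$ is nowhere dense, each occupied cube carries a $C^\infty$ function $\varphi_Q\ge0$ with maximum $\ell_Q$ and compact support in $(\operatorname{int}Q)\setminus F$. Put $h=\sum\varphi_Q$. At any point, at most one cube of each size contributes. Hence $h$ is continuous, $0\le h\le1$, and $h=0$ on $F$. The occupied cubes are locally finite outside $F$, so $h$ is $C^\infty$ there.

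Every $\omega\in F$ is a minimum point of $h$. So $h$ is differentiable at $\omega$ exactly when $h(y)=o(|y-\omega|)$. If $\omega\in N$, the maximum points of the functions $\varphi_Q$ with $Q$ satisfying (5) show that this fails.

Let $\omega\in F\setminus N$ and $K>0$. Only finitely many occupied cubes satisfy (5), and their functions vanish near $\omega$. For $y$ near $\omega$, every cube contributing to $h(y)$ therefore has $\ell_Q<|y-\omega|/K$. Summing over the sizes gives $h(y)\le2|y-\omega|/K$. As $K$ is arbitrary, $h$ is differentiable at $\omega$.

Thus $N(h)=N$. Minimizing $x$ subject to the inequalities of Lemma 3.3 gives (b). $\square$

*Remark.* The proof that (a) implies (c) uses only one property of $m$: there are finitely many locally closed sets covering $R^r$, on each of which $m$ agrees with a function differentiable on a neighborhood of that set. If $S$ is single-valued, its coordinates have this property too. In view of (b), condition (c) therefore also characterizes the nondifferentiability sets of unique optimal solutions. By $C^1$ stratification, every real-valued semialgebraic function of differentiable data has the property as well. So semidefinite and polynomial programs with differentiable coefficients and finite values produce no further sets $N(m)$.

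We turn to locally Lipschitz marginal functions, the usual setting of subdifferential calculus. A *packing* is a family of pairwise disjoint open balls.

**Proposition 3.2.** *A set $N\subseteq R^r$ equals $N(m)$ for an everywhere solvable problem with $C^1$ data and locally Lipschitz $m$ if and only if it is a finite union of conical limit sets of packings. For a compact problem, $(s+1)(p-s)$ packings suffice. Every such union arises from a compact problem with $C^\infty$ data whose solution map is single-valued and Lipschitz.*

*Proof.* For necessity, keep the notation of the previous proof. The layer $Z_0$ is open and therefore misses $N$. Fix another nonempty layer $Z=Z_i$, and let $\mathcal B$ be the family given by Lemma 3.2 for $h_i$.

The function $h_i$ is now locally Lipschitz on $U_i$. Thus each point of $Z$ has a neighborhood and a constant $C$ such that the balls centered in that neighborhood satisfy
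$$\rho\le|h_i(y)|\le C\,d(y,Z).$$
Replace each radius $\rho$ by $\min\{\rho,d(y,Z)\}$, discarding the balls whose radius becomes zero. This does not change the conical limit points in $Z$. After applying Lemma 3.1, we have $\Lambda(\mathcal B)=N\cap Z$ and $\rho\le d(y,Z)$ for every ball.

Take a Whitney decomposition of $R^r\setminus\overline Z$ [13, Chapter VI]. Its cubes have disjoint interiors, are locally finite outside $\overline Z$, and satisfy
$$\operatorname{diam}Q\le d(Q,Z)\le4\operatorname{diam}Q.$$
If $Q$ contains centers of balls of $\mathcal B$, let $\rho_Q\le5\operatorname{diam}Q$ be the supremum of their radii. Take the ball concentric with $Q$ of radius $\rho_Q/(10\sqrt r)$. It lies in $Q$, so these balls form a packing $\mathcal P$, which has no conical limit points outside $\overline Z$.

For $\omega\in\overline Z$, the distances from $\omega$ to the points of $Q$ are at least $\operatorname{diam}Q$ and agree within a factor of $2$. Hence a sequence from either family that converges conically to $\omega$ yields such a sequence from the other. Therefore $\Lambda(\mathcal P)=N\cap Z$. The bound on the number of packings follows from Proposition 2.1(i).

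Conversely, let $N=\Lambda(\mathcal P_1)\cup\dots\cup\Lambda(\mathcal P_n)$, where we may suppose that all radii are at most $1$. Fix a $C^\infty$ function $\varphi:R^r\to[0,1]$ supported in $B(0,1/2)$ with $\varphi(0)=1$, and put
$$f_i(\omega)=\sum_{B(y,\rho)\in\mathcal P_i}\rho\,\varphi\Big(\frac{\omega-y}{\rho}\Big).$$
This function is Lipschitz and takes values in $[0,1]$. It is $C^\infty$ on the union of the balls and vanishes on the complement $C_i$ of that union. Since the balls are disjoint, $\Lambda(\mathcal P_i)\subseteq C_i$.

A point $\omega\in C_i$ is at distance at least $\rho/2$ from the support of a term of radius $\rho$. So $f_i(z)=o(|z-\omega|)$ fails exactly when $\omega\in\Lambda(\mathcal P_i)$. Thus $N(f_i)=\Lambda(\mathcal P_i)$.

The functions $f_i$ that are nondifferentiable at a given point are nonnegative and vanish there, so they cannot cancel. Hence $N(\sum f_i)=N$. It remains to minimize $\sum x_i$ over $\prod[f_i(\omega),2]$, which Lemma 3.3 describes by inequalities with $C^\infty$ coefficients. $\square$

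We end with some concrete consequences. Call $N$ *realizable* if it satisfies the conditions of Proposition 3.1. Recall that a set $E$ is *porous* if each of its points is the conical limit of balls that miss $E$. The facts about conical limit sets used below go back, in substance, to [4] and [11] (see also [2]). We include the short proofs.

**Corollary 3.1.**

(i) *Every nowhere dense $G_\delta$ set is realizable, and so is every $G_{\delta\sigma}$ subset of a hyperplane.*

(ii) *Every realizable set is the union of a $G_\delta$ set and countably many porous sets. The sets of Proposition 3.2 are finite unions of porous sets.*

(iii) *For every $r$, some countable nowhere dense subset of $R^r$ is not realizable.*

*Proof.* (i) Let $G=\bigcap U_n$, where the $U_n$ are open and decreasing. Take the balls with centers $y\in G$ and radii
$$\rho=n^{-1}\min\{1,d(y,R^r\setminus U_n)\}^2,\qquad n\ge1.$$
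Every point of $G$ is a conical limit point. Let $\omega\notin G$. For the indices with $\omega\notin U_n$ we have $\rho\le|y-\omega|^2$. For the finitely many other indices, $\rho$ is bounded below when $y$ is near $\omega$. So the conical limit set is $G$.

Now let $G_1,G_2,\dots$ be $G_\delta$ subsets of a hyperplane with unit normal $e$. From the family just constructed for $G_k$, keep the balls with $\rho\le1/k$, and replace each $B(y,\rho)$ by $B(y+\rho e,\rho/k)$. The conical limit set is still $G_k$. In a conically convergent sequence from the union of the new families we have $\rho^2\le\rho/k\to0$, so the limit lies in the hyperplane. Its distance from each center is then at least $\rho$, which forces $k$ to be bounded. Hence the union has conical limit set $\bigcup G_k$.

(ii) Let $N=\Lambda(\mathcal B)$, and let $V_n$ be the union of the balls of $\mathcal B$ with radius below $1/n$. Then $\bigcap V_n$ is a $G_\delta$ subset of $N$, and each $N\setminus V_n$ is porous. The conical limit set of a packing misses all its balls, so it is porous.

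(iii) Let $D$ be the set of Lebesgue density points of a compact nowhere dense set of positive measure, and let $N$ be a countable dense subset of $D$. Suppose that $N=\Lambda(\mathcal B)$. Balls converging conically to a point of $N$ eventually meet $D$. Hence every $V_n\cap\overline N$ is open and dense in $\overline N$. Since $\overline N$ has no isolated points, Baire's theorem shows that $\bigcap V_n$ is uncountable. This contradicts $\bigcap V_n\subseteq N$. $\square$
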